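# PRIVACY WRAPPERS AS PRIVATE CHECKPOINTS: FACTORIZATION AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stable certified unlearner, or "privacy wrapper", has been proposed as a condition for generalization that is weaker than differential privacy. One way to obtain a wrapper is to train a private checkpoint and then fine-tune it stably, without privacy. We ask whether any other way is more powerful.

For convex risks the answer is no. Every learner with an ε-certified, Δ-stable unlearner is matched, on every dataset and every convex risk at once, by an O(ε)-private checkpoint followed by a deterministic Õ(Δ)-stable map. The bounds involve neither the dimension nor the diameter. For pure certificates, the root-mean-square stability is 2Δ.

For nonconvex risks the answer is yes. For every Δ > 0, however small, we construct a Lipschitz problem that is solved by a learner with a Δ-stable wrapper. Solving it from a private checkpoint requires instability bounded below independently of Δ, even with a much larger privacy budget. The separation holds for empirical risk and, with logarithmic losses, for population risk.

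## 1 INTRODUCTION

Anonymous (2027) studies learners that admit a stable certified unlearner. The unlearned output is (ε, δ)-indistinguishable from retraining, and it moves by at most Δ when a different record is deleted. Their Conversion Theorem bounds the learner's $\mathcal W_p$ stability by

$$\Delta+2D\,C_{\epsilon,\delta}^{1/p},\qquad C_{\epsilon,\delta}=\delta+(1-\delta)\tanh(\epsilon/2),\tag{1}$$

where $D$ is the diameter of the parameter set. They also prove that the second term is necessary up to a factor of two, using a differentially private (DP) learner as the example.

A private learner has a wrapper that does nothing, and a stable learner has a wrapper that retrains. The two combine: keep a private checkpoint, and repeat a stable fine-tuning step on the retained data. This suggests a structural question.

**Question.** As far as risk is concerned, is every learner with a stable wrapper just a private checkpoint followed by stable fine-tuning?

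A wrapper supplies separate intermediate laws for each dataset, with no consistency between datasets. A factorization needs one checkpoint mechanism for all of them. The two obvious attempts fail. Adding Gaussian noise makes the learner private, but moves the model by about $\Delta\sqrt d/\epsilon$. Replacing the output by its mean preserves convex risk, but leaves instability of order $\Delta+\epsilon D$.

Our contributions are as follows.

1. The Factorization Theorem (Theorem 1) answers the question positively for convex risks. Given the private checkpoint, the diameter term in (1) is no longer needed. Proposition 1 gives the converse.
2. Theorem 2 answers the question negatively for nonconvex Lipschitz losses. No dimension-free bound tending to zero with Δ is possible, even for randomized fine-tuning that is stable only on average.
3. Corollary 1 extends this separation to learning from i.i.d. samples.

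## 2 PRELIMINARIES

Related work appears in Appendix A, and all proofs in Appendices B and C.

### 2.1 NOTATIONS

The parameter set $\Theta\subset\mathbb R^d$ is compact and convex. Datasets are multisets of records. Neighbors $S\sim S'$ have the same size and differ in at most one record. A learner $\mathcal A$ maps datasets of size $n$ to laws on Θ. The empirical risk of a loss $\mathcal L$ is $R_S(\theta)=|S|^{-1}\sum_{z\in S}\mathcal L(\theta,z)$.

We write $P\approx_{\epsilon,\delta}Q$ if $P(O)\le e^\epsilon Q(O)+\delta$ for every event $O$, and likewise with $P,Q$ exchanged. This implies $\mathrm{TV}(P,Q)\le C_{\epsilon,\delta}$.

Two laws are *μ-Gaussian indistinguishable* if one Markov kernel produces them from $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. Requiring this for all neighbors defines μ-GDP (Dong et al., 2022). With Φ the standard normal distribution function, put $\mu_\epsilon=2\Phi^{-1}(e^\epsilon/(1+e^\epsilon))=O(\epsilon)$.

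### 2.2 DEFINITIONS

**Definition 1 (Stable wrapper).** *$\mathcal A$ has an $(\epsilon,\delta,\Delta)$-wrapper if, for every dataset $\mathcal D$ of size $n+1$, there are laws $u^{(1)},\dots,u^{(n+1)}$ on Θ with*

$$u^{(i)}\approx_{\epsilon,\delta}\mathcal A(\mathcal D^{-i}),\qquad \mathcal W_\infty(u^{(i)},u^{(j)})\le\Delta\quad\text{for all }i,j.$$

These are Definitions 1 and 10 of Anonymous (2027) for single deletions, with one stability bound for all $p$. Their Proposition N.1 gives such a bound for full-batch anchored unlearners.

**Definition 2 (Checkpointed learner).** *A checkpointed learner $(M,F)$ draws a checkpoint $Y\sim M(S)$ in some measurable space and outputs $F(Y,S)\in\Theta$.*

- *A deterministic $F$ is $(\tau,\beta)$-stable if $\Pr_{Y\sim M(S)}[\|F(Y,S)-F(Y,S')\|>\tau]\le\beta$ for all $S\sim S'$.*
- *A possibly randomized $F$ is τ-stable on average if $\mathbb E_{Y\sim M(S)}\,\mathcal W_1(F(Y,S),F(Y,S'))\le\tau$ for all $S\sim S'$.*

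The first notion implies the second with parameter $\tau+\beta D$. We achieve the first for convex risks and rule out the second for nonconvex ones.

## 3 FACTORING A WRAPPER INTO PRIVACY AND STABILITY

### 3.1 The Checkpoint and the Fine-Tuning Map

Fix $\sigma>0$ and put $T=\sigma^{-2}$. The mechanism $M_\sigma(S)$ draws $\theta\sim\mathcal A(S)$ and releases the path

$$Y_t=t\theta+B_t,\qquad 0\le t\le T,$$

where $B$ is an independent standard Brownian motion. Equivalently, it releases the noisy model $Y_T/T=\theta+\mathcal N(0,\sigma^2I)$ together with an independent Brownian bridge.

Fine-tuning uses the data to denoise the checkpoint. For a law $P$ on Θ, define

$$\bar\theta^P_t=\frac{\int\theta\, e^{\langle\theta,Y_t\rangle-t\|\theta\|^2/2}P(d\theta)}{\int e^{\langle\theta,Y_t\rangle-t\|\theta\|^2/2}P(d\theta)},\qquad F_\sigma(Y,S)=\frac1T\int_0^T\bar\theta_t^{\mathcal A(S)}\,dt.\tag{2}$$

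Thus $F_\sigma$ averages the posterior mean over all noise levels above σ.

### 3.2 Convex Risks Lose Nothing

**Theorem 1 (Factorization Theorem).** *Let $\mathcal A$ have an $(\epsilon,\delta,\Delta)$-wrapper with $\epsilon,\Delta>0$. Let $Y\sim M_\sigma(S)$.*

***(i)*** *For every $S$ and every continuous convex $f:\Theta\to\mathbb R$,*

$$\mathbb E f(F_\sigma(Y,S))\le\mathbb E f(\mathcal A(S)).$$

***(ii)*** *If $\delta=0$, then $M_\sigma$ is $(2\mu_\epsilon+\Delta/\sigma)$-GDP, and for all $S\sim S'$,*

$$\big(\mathbb E\|F_\sigma(Y,S)-F_\sigma(Y,S')\|^2\big)^{1/2}\le\Delta+2\mu_\epsilon\sigma.\tag{3}$$

*In particular, $\sigma=\Delta/(2\mu_\epsilon)$ gives a $4\mu_\epsilon$-GDP checkpoint and the bound $2\Delta$.*

***(iii)*** *If $\epsilon,\delta\in(0,1)$ and $\sigma=\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$, then $M_\sigma$ is $(3\epsilon,12\delta)$-DP. For every $\beta\in(0,1)$, the map $F_\sigma$ is*

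$$\Big(12\Delta\sqrt{\ln(1.25/\delta)\,\ln(41/\beta)},\ \ \beta+20\delta/\epsilon\Big)\text{-stable}.$$

Part (i) covers the empirical and population risks of all continuous convex losses at once, since the construction never uses the loss.

Inequality (3) has the shape of (1), with the diameter replaced by a scale of our choice. When $\Delta=O(1/n)$ and ε is fixed, (1) is a constant, whereas fine-tuning from the checkpoint is $O(1/n)$-stable. No comparison between unlearning and retraining trajectories is needed.

The proof bounds the squared movement of $F_\sigma$ by $\sigma^2$ times the quadratic variation of the checkpoint's privacy loss. Privacy confines that loss to a short interval. A diffusion is unlikely to accumulate much quadratic variation without leaving such an interval.

### 3.3 The Converse

**Proposition 1.** *If $M$ is $(\epsilon,\delta)$-DP and $F$ is $(\tau,\beta)$-stable, then $(M,F)$ has an $(\epsilon,\delta+e^\epsilon\beta,2\tau)$-wrapper.*

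Up to the stated changes in parameters, the two classes of learners therefore attain the same convex risks.

## 4 WHEN A WRAPPER DOES MORE THAN A PRIVATE CHECKPOINT

For an $L$-Lipschitz loss, projecting the noisy model onto Θ gives a factorization with added risk at most $L\sigma\sqrt d$. Without convexity, there is no dimension-free substitute.

**Theorem 2 (Nonconvex separation).** *For every $\kappa\in(0,1)$ there are $c_0,C_0>0$ with the following property. Let $\epsilon,\alpha\in(0,1)$, $\delta\in(0,1/2]$, $\Delta>0$ and $n\ge C_0\epsilon^{-1}\ln(1/\delta)$. Put*

$$\tau_*=c_0\Big(\frac{\alpha\epsilon^2}{\ln(1/\delta)}\Big)^2 .$$

*There are a set Θ of diameter at most 3, a nonnegative 1-Lipschitz loss, and a family $\mathcal S$ of datasets of size $n$, each with $\min R_S=0$, such that:*

***(i)*** *Some learner with an $(\epsilon,\delta,\Delta)$-wrapper has $\mathbb E R_S(\mathcal A(S))\le\alpha$ for all $S\in\mathcal S$.*

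***(ii)*** *Suppose that $\mathrm{TV}(M(S),M(S'))\le1-\kappa$ for all neighbors and that $F$ is $\tau_*$-stable on average. Then $\mathbb E R_S(F(Y,S))\ge c_0$ for some $S\in\mathcal S$.*

Every $(\epsilon',\delta')$-DP checkpoint with $\delta'<1$ satisfies the hypothesis of (ii) for some κ, however large $\epsilon'$ is. The threshold $\tau_*$ does not involve Δ. For example, fix κ, ε and $\alpha\ll c_0$, and take $\delta=n^{-2}$. The wrapper can be $2^{-n}$-stable, while accurate fine-tuning needs instability $\Omega(1/\log^2n)$.

**Corollary 1 (Population risk).** *Take $\kappa=1/2$ in Theorem 2 and put $w=\lceil\ln(n/\alpha)\rceil$. Consider $wn$ i.i.d. samples from the uniform distribution on an unknown member of $\mathcal S$. Some learner with an $(\epsilon,\delta,\Delta)$-wrapper always has expected population risk at most $4\alpha$. If $M$ is $(\epsilon',\delta')$-DP with $\epsilon'+\delta'\le1/(2w)$, and $F$ is $(\tau_*/w)$-stable on average, then $(M,F)$ has expected population risk at least $c_0$ for some member.*

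In the construction, the hard datasets form a graph with no short cycles. Each has many well-separated solutions, which can be carried to a neighboring dataset by a tiny movement. Each movement also shifts a vector of counters, and the loss penalizes large counters.

A wrapper absorbs this drift in its certificate. Stable fine-tuning must instead choose counters consistently around the cycles of the graph. Random shifts make that impossible unless the checkpoint distinguishes most neighboring datasets.

## 5 CONCLUSION

On convex risks, a stable privacy wrapper is as powerful as private training followed by stable fine-tuning. On nonconvex risks it is strictly more powerful.

Both results are information-theoretic, as is the Conversion Theorem. We do not claim that (2) is efficiently computable, or stable for all neighbors simultaneously. The separating example has very large dimension, uses $\delta>0$, and has an unlearner that is not a gradient method.

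## A RELATED WORK

**(a) Unlearning and privacy.** Private training followed by updates on retained data is an established way to unlearn (Chien et al., 2024). Chourasia & Shah (2023) show that privacy is necessary for their deletion guarantee under adaptive requests. Heinzler et al. (2026) show that the ordinary certificate can need less noise than privacy. Hu et al. (2024) bound the privacy cost of low-sensitivity preprocessing. The closest statement to Theorem 1 that we know is (1).

**(b) Gaussian channels.** The use of noise to absorb a $\mathcal W_\infty$ shift comes from Feldman et al. (2018). The posterior process in (2) is stochastic localization (Eldan, 2020), in the form given by El Alaoui & Montanari (2021). The entropy identity behind Lemma B.1(a) is that of causal mismatched estimation (Weissman, 2010).

**(c) Graphs of large girth.** Arzhantseva et al. (2012) used homology covers to obtain non-amenable spaces that embed in Hilbert space. Willett (2011) showed that large girth obstructs property A. These ideas underlie our construction. Our coloring is in the spirit of centered colorings (Dębski et al., 2020), and the acceptance test is propose-test-release (Dwork & Lei, 2009). Lemma C.1 adapts threshold rounding (Kleinberg & Tardos, 2002; Bandeira et al., 2013) to a random unique game.

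## B PROOFS OF THE FACTORIZATION RESULTS

For a law $P$ on Θ, let $\mathbf P$ be the law of the path $Y$ when $\theta\sim P$. Put $F_P=T^{-1}\int_0^T\bar\theta_t^Pdt$.

**Lemma B.1.** *For any laws $P,Q$ on Θ:*

*(a) $\mathbb E_{\mathbf P}\|F_P-F_Q\|^2\le2\sigma^2\,\mathrm{KL}(\mathbf P\|\mathbf Q)$.*

*(b) If $\mathbf P\approx_{a,\delta_1}\mathbf Q$ with $a>0$, then with $\mathbf P$-probability at least $1-\beta-\delta_1(1+2/a)$,*

$$\|F_P-F_Q\|^2\le8a^2\sigma^2\big(a+\ln(2/\beta)\big).$$

*Proof.* Let $Z_t^P$ be the denominator in (2). By the Cameron–Martin formula, it is the density of $\mathbf P$ with respect to Wiener measure up to time $t$. Itô's formula gives $dZ_t^P=Z_t^P\langle\bar\theta_t^P,dY_t\rangle$.

By Bayes' rule, $\bar\theta_t^P=\mathbb E[\theta\mid Y_s,\,s\le t]$ when $\theta\sim P$. The innovation theorem (Liptser & Shiryaev, 1977, Theorem 7.12) then says that $W_t=Y_t-\int_0^t\bar\theta_s^Pds$ is a Brownian motion under $\mathbf P$, in the filtration of $Y$.

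Set $X_t=\ln(Z_t^Q/Z_t^P)$ and $V_t=\int_0^t\|\bar\theta_s^Q-\bar\theta_s^P\|^2ds$. Then

$$dX_t=\langle\bar\theta_t^Q-\bar\theta_t^P,dW_t\rangle-\tfrac12dV_t,\qquad \|F_P-F_Q\|^2\le\sigma^2V_T,\tag{4}$$

where the inequality is Cauchy–Schwarz. The integrand is bounded, so $\mathrm{KL}(\mathbf P\|\mathbf Q)=-\mathbb E_{\mathbf P}X_T=\frac12\mathbb E_{\mathbf P}V_T$. This proves (a).

For (b), stop when $|X_t|=2a$ or $t=T$. Let $O_\pm$ be the events of stopping at $\pm2a$. Optional stopping gives $\mathbf Q(O_\pm)=e^{\pm2a}\mathbf P(O_\pm)$. Indistinguishability therefore gives

$$\mathbf P(O_+)\le\frac{\delta_1}{e^{2a}-e^a}\le\frac{\delta_1}a,\qquad \mathbf P(O_-)\le\frac{\delta_1}{1-e^{-a}}\le\delta_1\Big(1+\frac1a\Big).$$

The function $h(x)=e^{x/2}\cos(x/2a)$ satisfies $\frac12(h''-h')=-\lambda h$ with $\lambda=\frac1{8a^2}+\frac18$. It is at least $e^{-a}/2$ on $[-2a,2a]$. By (4), the stopped process $h(X_t)e^{\lambda V_t}$ is a nonnegative local martingale starting at 1. Markov's inequality yields

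$$\mathbf P\big(V_T>x,\ \text{neither }O_+\text{ nor }O_-\big)\le2e^{a}e^{-x/(8a^2)}.$$

Take $x=8a^2(a+\ln(2/\beta))$ and apply (4). □

**Proof of Theorem 1.** (i) Applying Jensen's inequality twice gives

$$\mathbb Ef(F_\sigma(Y,S))\le \frac1T\int_0^T\mathbb Ef(\bar\theta_t^{\mathcal A(S)})\,dt\le\mathbb Ef(\theta).$$

For the other parts, write $S=\mathcal D^{-i}$ and $S'=\mathcal D^{-j}$. Convolve each law in the chain

$$\mathcal A(S),\quad u^{(i)},\quad u^{(j)},\quad\mathcal A(S')$$

with $\mathcal N(0,\sigma^2I)$. The outer links remain $(\epsilon,\delta)$-indistinguishable. Under a $\mathcal W_\infty$ coupling, the middle link is a mixture of pairs of Gaussians whose means are within Δ. The path $Y$ is a data-independent post-processing of the noisy model, so it inherits any guarantee between the two ends.

(ii) We use three facts from Dong et al. (2022). Pure ε-indistinguishability implies $\mu_\epsilon$-Gaussian indistinguishability. Gaussian parameters add along a chain. A μ-Gaussian indistinguishable pair has relative entropy at most $\mu^2/2$.

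Each pair in the middle link is a post-processing of $\mathcal N(0,1)$ and $\mathcal N(\Delta/\sigma,1)$, and hence so is the mixture. The ends therefore have parameter $2\mu_\epsilon+\Delta/\sigma$. Lemma B.1(a) gives (3).

(iii) At the stated σ, the Gaussian mechanism (Dwork & Roth, 2014, Theorem A.1) makes the middle link $(\epsilon,\delta)$-indistinguishable. The ends then have parameters $3\epsilon$ and $(1+e^\epsilon+e^{2\epsilon})\delta\le12\delta$.

Apply Lemma B.1(b) with $a=3\epsilon$. We have $12\delta(1+2/a)\le20\delta/\epsilon$, $8a^2\sigma^2=144\Delta^2\ln(1.25/\delta)$, and $a+\ln(2/\beta)\le\ln(41/\beta)$. □

**Proof of Proposition 1.** Draw $Y\sim M(\mathcal D^{-1})$ and put $v_i=F(Y,\mathcal D^{-i})$. By post-processing, $v_i$ is $(\epsilon,\delta)$-indistinguishable from the learner's output on $\mathcal D^{-i}$.

On deletion of record $i$, output $v_i$ if $\|v_i-v_1\|\le\tau$, and output $v_1$ otherwise. This changes the law of $v_i$ by at most β in total variation, which adds at most $e^\epsilon\beta$ to δ. All outputs lie within τ of $v_1$. □

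## C PROOFS OF THE SEPARATION RESULTS

Fix constants depending only on κ:

$$k=\lceil200/\kappa\rceil,\qquad q=k^2,\qquad\gamma=\Big(\frac\kappa{48k}\Big)^2,\qquad\rho=\frac1{256q^2}.$$

In this appendix $p$ denotes a prime and $\Gamma=\mathbb Z_p^K$. For $y\in\Gamma$, let $|y_j|\le p/2$ be the distance from $y_j$ to 0. Put

$$|y|=\sum_j|y_j|,\qquad \zeta(y)=\frac{|y|}{pK}\in[0,1/2].$$

### C.1 Shifts That Cannot Be Followed Consistently

**Lemma C.1.** *Let $p\ge k^2$, and let $B$ be a finite $q$-regular graph of girth at least $K\log_2p$. There are labels $c_{bb'}=-c_{b'b}\in\Gamma$ on its edges, with $|c_{bb'}|\le k$, for which the following objects cannot exist.*

*The objects are laws $M_b$ on a common measurable space, kernels $m\mapsto\nu_{m,b}$ from that space to Γ, and, for each edge $bb'$, a measure $\Lambda_{bb'}$ bounded above by both $M_b$ and $M_{b'}$. They are required to satisfy, for all vertices and edges:*

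*(a) $\Lambda_{bb'}$ has mass at least κ;*

*(b) $\int\mathrm{TV}(\nu_{m,b}+c_{bb'},\,\nu_{m,b'})\,d\Lambda_{bb'}\le\gamma/p^2$, where $\nu+c$ is the translate of ν;*

*(c) $\int\mathbb E_{\nu_{m,b}}\zeta\;dM_b\le\gamma$.*

*Proof.* **Step 1: choosing the labels.** Call $\xi\in\Gamma$ *generic* if at most $K/k$ of its coordinates vanish. Call a subgraph *balanced* if there are a generic ξ and a vertex function λ into $\mathbb Z_p$ such that

$$\lambda(b')-\lambda(b)=\langle\xi,c_{bb'}\rangle\tag{5}$$

on all its edges. Call a vertex *exceptional* if it lies in a connected balanced subgraph with $\ell$ vertices and more than $(1+6k)\ell$ edges, for some $\ell$. Such a subgraph contains a cycle, so $p^K\le2^\ell$.

Orient the edges and label them independently. Each label is a uniform element of $\{1,\dots,k\}$ times a uniform coordinate vector. For generic ξ, the variable $\langle\xi,c_{bb'}\rangle$ takes any given value with probability at most $2/k$.

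Fix a generic ξ and a tree with $\ell$ vertices, and condition on the tree's labels. They determine λ up to a constant. At most $q\ell/2$ other edges join these vertices. The probability that at least $6k\ell$ of them satisfy (5) is at most

$$\binom{\lfloor q\ell/2\rfloor}{6k\ell}(2/k)^{6k\ell}\le(e/6)^{6k\ell}\le2^{-6k\ell}.$$

At most $q^{2\ell}$ such trees contain a given vertex. That vertex is therefore exceptional with probability at most $\sum_{\ell\ge1}(2q^22^{-6k})^\ell\le1/k$. Fix labels for which at most $|B|/k$ vertices are exceptional, where $|B|$ is the number of vertices.

**Step 2: most Fourier mass is generic.** Suppose the objects exist. Put $\psi_{m,b}=\sqrt{\nu_{m,b}}$, a unit vector in $\ell^2(\Gamma)$, and write

$$\hat\psi(\xi)=p^{-K/2}\sum_y\psi(y)e^{2\pi i\langle\xi,y\rangle/p}.$$

The mass of $|\hat\psi|^2$ on $\{\xi_j=0\}$ is $\|\Pi_j\psi\|^2$, where $\Pi_j$ averages over coordinate $j$. Split ψ according to whether $|y_j|\le\sqrt\gamma\,p$. At most $2\sqrt\gamma\,p+1$ residues satisfy this, so Cauchy–Schwarz gives

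$$\|\Pi_j\psi_{m,b}\|^2\le4\sqrt\gamma+2/p+2\,\nu_{m,b}(|y_j|>\sqrt\gamma\,p).$$

By (c), the average of the right side over $j$ and $m\sim M_b$ is at most $6\sqrt\gamma+2/p$. By Markov's inequality, the expected mass on nongeneric frequencies is at most $k(6\sqrt\gamma+2/p)\le\kappa/4$.

**Step 3: rounding.** Let $h_b$ be the density of $M_b$ with respect to a common finite measure. Consider tuples $\omega=(m,\xi,s,t)$. Give them the product of that measure, counting measure on Γ, and Lebesgue measure on $s\in[0,1]$ and $t>0$.

Call $b$ *active* if $t\le h_b(m)|\hat\psi_{m,b}(\xi)|^2$. Every vertex is active on a set of measure 1. For active $b$, set

$$\lambda(b)=\Big\lfloor\frac p{2\pi}\arg\hat\psi_{m,b}(\xi)+s\Big\rfloor\bmod p.$$

*Keep* an edge if both ends are active, ξ is generic, and (5) holds.

Fix an edge $bb'$ and a value $m$, and let $\eta_m$ be the total variation distance in (b). We use Parseval's identity and $\|\sqrt\nu-\sqrt{\nu'}\|^2\le2\,\mathrm{TV}(\nu,\nu')$. They show that

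$$\big|\hat\psi_{m,b'}(\xi)-e^{2\pi i\langle\xi,c_{bb'}\rangle/p}\hat\psi_{m,b}(\xi)\big|\le|\hat\psi_{m,b}(\xi)|/p$$

outside a set of $|\hat\psi_{m,b}|^2$-mass at most $2p^2\eta_m$.

Where this inequality holds, $|\hat\psi_{m,b'}|^2\ge|\hat\psi_{m,b}|^2/4$. The phase error is at most $\arcsin(1/p)\le\pi/(2p)$, so (5) holds for at least $3/4$ of the values of $s$. Since $\Lambda_{bb'}$ lies below both checkpoint laws, the edge is kept on a set of measure at least

$$\tfrac3{16}\big(\kappa-2\gamma-\kappa/4\big)\ge\tfrac{3\kappa}{32}.$$

The integral of the number of kept edges is thus at least $\frac{3\kappa}{32}\cdot\frac{q|B|}2>9k|B|$.

On the other hand, for each ω the components of the kept edges are balanced. A component either has at most $1+6k$ edges per vertex, or consists of exceptional vertices and has at most $q/2$ edges per vertex. The same integral is therefore at most $(1+6k)|B|+\frac q2\cdot\frac{|B|}k\le7k|B|$, a contradiction. □

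### C.2 The Datasets

Put $r_0=\lceil2\epsilon^{-1}\ln(1/\delta)\rceil$ and $r=2r_0+1\le9\epsilon^{-1}\ln(1/\delta)$. Taking $C_0=45/\rho$ ensures $4r+1\le\rho n$. By Bertrand's postulate, choose a prime

$$p\in\big[8rk^2/(\alpha\epsilon),\ 16rk^2/(\alpha\epsilon)\big].$$

Choose $c_0\le\rho\gamma/20$, depending only on κ, so small that $\tau_*\le\gamma/(20p^2)$. Then choose integers in this order:

$$H\ge\frac{128r}{\Delta^2},\quad K\ge\max\Big\{\frac4\Delta,\frac{2nH}\gamma\Big\},\quad J\ge\max\Big\{nH,\frac{2Hp^2}\gamma\Big\},\quad g>\max\{4J+H,\ K\log_2p\}.$$

Let $G$ be a finite connected $q$-regular graph of girth at least $g$ (Erdős & Sachs, 1963).

**Lemma C.2.** *The edges of $G$ can be colored with $n$ colors so that every simple path with $t\le\rho n$ edges carries at least $t/2$ colors.*

*Proof.* Color independently and uniformly. If a path fails, at least $t/2$ of its edges repeat an earlier color. This has probability at most $2^t\rho^{t/2}=(8q)^{-t}$.

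Give this event weight $x=(4q)^{-t}$. The paths through one edge have total weight at most $\sum_ttq^{t-1}(4q)^{-t}\le1/2$. Hence the product of $1-x'$ over paths sharing an edge with the given path is at least $2^{-t}$. Each failure probability is therefore at most $x\prod(1-x')$, and the Lovász local lemma applies (Alon & Spencer, 2016, Lemma 5.1.1). □

A *flow* modulo a prime is an antisymmetric function on oriented edges. Its *boundary* is its net inflow at each vertex. We use the following fact for two different graphs.

> **(F)** If a flow has boundary $\mathbf 1_{v'}-\mathbf 1_v$ and its support has no cycle, then it is the unit flow along a simple path from $v$ to $v'$.

Indeed, the boundary sums to zero on each component of the support, so $v$ and $v'$ are joined there (or coincide). Subtracting the joining path leaves a boundaryless flow on a forest. Removing leaves one at a time shows that this flow is zero.

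Fix a root $v_*$ of $G$ and identify flows modulo 2 with edge sets. Consider the edge sets $b$ with boundary $\mathbf 1_v-\mathbf 1_{v_*}$ for some $v$. Join $b$ to $b\triangle\{e\}$ for each edge $e$ at $v$, and let $B$ be the component of $\varnothing$. The graph $B$ covers $G$, so it is $q$-regular with girth at least $g$. Label it by Lemma C.1.

A record is a pair $(a,X)$, where $X$ is a set of edges of color $a$. Let $b_a$ be the part of $b$ with color $a$, and define

$$S(b)=\{(a,b_a):a\in[n]\},\qquad\mathcal S=\{S(b):b\in B\}.$$

Adjacent vertices give neighboring datasets. For arbitrary datasets, let $\mathrm d(S,S')=\max\{|S\setminus S'|,|S'\setminus S|\}$, ignoring multiplicities. This satisfies the triangle inequality and is at most 1 on neighbors. We need two properties:

$$\mathrm d(S(b),S(b'))\le2r\ \Longrightarrow\ \mathrm{dist}_B(b,b')\le4r,\tag{6}$$

$$\mathrm{dist}_B(b,b')\ge nH\ \Longrightarrow\ \frac1n\sum_a\min\Big\{1,\frac{|b_a\triangle b'_a|}H\Big\}\ge\frac\rho4.\tag{7}$$

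By (F), the set $b\triangle b'$ either contains a cycle or is a path that lifts to a walk from $b$ to $b'$. In both cases it contains a simple path with $\min\{\mathrm{dist}_B(b,b'),g-1\}$ edges.

For (6), note that $\mathrm d(S(b),S(b'))$ counts the colors in $b\triangle b'$. A path with $4r+1$ edges carries more than $2r$ colors.

For (7), take $H$ edge-disjoint subpaths with $\lfloor\rho n\rfloor$ edges each. Each carries at least $\rho n/4$ colors. A color occurring in $i$ of them contributes at least $i/H$ to the sum.

### C.3 The Parameter Set and the Loss

A *sheet over $b$* is a pair $x=(f,y)$. Here $f$ is a flow modulo $p$ on $B$ with boundary $\mathbf 1_b-\mathbf 1_\varnothing$, and $y\in\Gamma$ is the counter vector.

*Transport* along an edge $bb'$ adds the unit flow of that edge to $f$ and adds $c_{bb'}$ to $y$. It is a bijection from the sheets over $b$ to the sheets over $b'$. It preserves the invariant $y-\sum_ef_ec_e$.

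Let $t(x,x')$ be the size of the support of $f-f'$ if the two invariants agree, and $\infty$ otherwise. By (F), if $t(x,x')<g$, then $x'$ is the transport of $x$ along a path with $t(x,x')$ edges.

The kernel $e^{-t(x,x')/H}$ is positive semidefinite. It is the product of the indicator that the invariants agree and the kernels $e^{-1/H}+(1-e^{-1/H})\mathbf 1[f_e=f'_e]$. It is therefore the Gram matrix of unit vectors $\varphi(x)$ in a finite-dimensional space, and

$$\min\{1,t(x,x')/H\}\le\|\varphi(x)-\varphi(x')\|^2\le2t(x,x')/H.\tag{8}$$

Let Θ be the unit ball of that space times $[0,1/2]$, and put $\theta(x)=(\varphi(x),\zeta(y))$. For $x$ over $b$ and $z=(a,X)$, define

$$\mathcal L_0(x,z)=\zeta(y)+\min\Big\{1,\frac{|b_a\triangle X|}H\Big\},\qquad \mathcal L(\theta,z)=\min_x\Big[\tfrac15\mathcal L_0(x,z)+\|\theta-\theta(x)\|\Big].$$

The loss $\mathcal L$ is nonnegative and 1-Lipschitz. For $x$ over $b$ we have $R_{S(b)}(\theta(x))\le\zeta(y)/5$. Taking $y=0$ shows that the minimum risk is zero.

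The second term of $\mathcal L_0$ differs between two sheets by at most $\min\{1,t(x,x')/H\}$. By (8), $\mathcal L_0$ is thus 2-Lipschitz as a function of $\theta(x)$.

Let $\hat x$ be the sheet whose image is nearest to θ, with ties broken in a fixed order. For every $x$, we have $\|\theta(x)-\theta(\hat x)\|\le2\|\theta-\theta(x)\|$. Hence $\mathcal L_0(x,z)\ge\mathcal L_0(\hat x,z)-4\|\theta-\theta(x)\|$, and

$$5\mathcal L(\theta,z)\ge\mathcal L_0(\hat x,z)+\|\theta-\theta(\hat x)\|.\tag{9}$$

### C.4 Proof of Theorem 2(i)

**The learner.** Let $\pi_b$ be the following law on sheets over $b$. The flow $f$ is uniform, and $y$ is independent of it with mass proportional to $e^{-|y|/(\alpha p)}$. Comparison with the untruncated two-sided geometric law gives $\mathbb E|y_j|\le1/\sinh(1/(\alpha p))\le\alpha p$. Thus $\mathbb E\zeta(y)\le\alpha$.

Let $U\in\{1,\dots,r\}$ have mass proportional to $e^{-\epsilon|U-r_0-1|/2}$. Its two end masses are at most δ, so $U\approx_{\epsilon/2,\delta}U-1$.

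Given $S$, find the nearest $S(b)$ in the distance $\mathrm d$, breaking ties in a fixed order. *Accept* if $\mathrm d(S,S(b))<U$. On acceptance output $\theta(x)$ with $x\sim\pi_b$, and otherwise output 0. On $\mathcal S$ the learner always accepts and has expected risk at most α.

**The wrapper.** Fix $\mathcal D$, and let $b_i$ be the vertex selected for $\mathcal D^{-i}$. If no $\mathcal D^{-i}$ can be accepted, output 0 for every deletion.

Otherwise fix $j$ with $\mathrm d(\mathcal D^{-j},S(b_j))\le r-1$. For every $i$ we have $\mathrm d(S(b_j),S(b_i))\le(r-1)+1+r$. By (6), $\mathrm{dist}_B(b_j,b_i)\le4r$.

Run the learner once on $\mathcal D^{-j}$. If it rejects, output 0 for every deletion. If it accepts, answer deletion $i$ by transporting its sheet to $b_i$ along the shortest path.

By (8), each answer is within $\sqrt{8r/H}+4rk/(pK)\le\Delta/2$ of this one run. All answers are therefore within Δ of each other.

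Transport keeps $f$ uniform and changes $|y|$ by at most $4rk$. The transported law and $\pi_{b_i}$ thus have density ratio within a factor $e^{4rk/(\alpha p)}\le e^{\epsilon/2}$. The acceptance bits for $\mathcal D^{-j}$ and $\mathcal D^{-i}$ are $(\epsilon/2,\delta)$-indistinguishable. Basic composition gives the $(\epsilon,\delta)$ certificate. □

This learner and its wrapper are defined for every sample size.

### C.5 Proof of Theorem 2(ii)

We turn an accurate checkpointed learner into the objects excluded by Lemma C.1.

**The decoder.** Given θ and $b$, let $\hat x$ be the nearest sheet, lying over $\hat b$. Draw independent uniform thresholds $s_1\in[1/8,1/4]$ and $s_2\in[J,2J]$. Test whether

$$\|\theta-\theta(\hat x)\|\le s_1\qquad\text{and}\qquad\mathrm{dist}_B(\hat b,b)\le s_2.$$

If both tests pass, transport $\hat x$ to $b$ along the unique shortest path and return its counter vector. Otherwise return a uniform element of Γ. Let $\mathrm{Dec}_b(\theta)$ be the resulting law.

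**Accuracy.** We claim that

$$\mathbb E_{\mathrm{Dec}_b(\theta)}\zeta\le\frac{10}\rho R_{S(b)}(\theta)+\frac\gamma2.\tag{10}$$

If $R_{S(b)}(\theta)\ge\rho/20$, this follows from $\zeta\le1/2$. Otherwise (7) and (9) give $\|\theta-\theta(\hat x)\|<1/8$ and $\mathrm{dist}_B(\hat b,b)<nH$, so both tests pass. By (9), the counter of $\hat x$ has $\zeta\le5R_{S(b)}(\theta)$. Transport adds at most $nH/K\le\gamma/2$.

**Consistency.** For every edge $bb'$, we claim that

$$\mathrm{TV}\big(\mathrm{Dec}_b(\theta)+c_{bb'},\ \mathrm{Dec}_{b'}(\theta')\big)\le10\|\theta-\theta'\|+\frac\gamma{2p^2}.\tag{11}$$

We may assume $\|\theta-\theta'\|<1/10$. Use the same thresholds in both decoders. Distance to the embedded sheets is 1-Lipschitz, so the first tests disagree with probability at most $8\|\theta-\theta'\|$.

If both first tests pass, then $\|\theta(\hat x)-\theta(\hat x')\|<1$. By (8), $\hat x'$ is the transport of $\hat x$ along fewer than $H$ edges. The distances in the second tests then differ by at most $H$. Those tests disagree with probability at most $H/J\le\gamma/(2p^2)$.

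If all four tests pass, the closed walk $\hat b\to b\to b'\to\hat b'\to\hat b$ has length at most $4J+H<g$. It lies in a tree, so its labels sum to zero. The returned counters therefore differ by exactly $c_{bb'}$. If both decoders fail, both return the uniform law, which is translation invariant. This proves (11).

**Conclusion.** Suppose $(M,F)$ satisfies the hypotheses of (ii) and has expected risk below $c_0$ on all of $\mathcal S$. Put $M_b=M(S(b))$ and $\Lambda_{bb'}=M_b\wedge M_{b'}$. Let $\nu_{m,b}$ be the law obtained by applying $\mathrm{Dec}_b$ to $\theta\sim F(m,S(b))$.

Condition (a) of Lemma C.1 is the hypothesis on $M$. By (11) and convexity of total variation, the integral in (b) is at most $10\tau_*+\gamma/(2p^2)\le\gamma/p^2$. Condition (c) follows from (10) and $c_0\le\rho\gamma/20$. This contradicts the lemma. □

### C.6 Proof of Corollary 1

Under the uniform distribution on $S(b)$, the population risk is $R_{S(b)}\le3$. The sample misses some record with probability at most $ne^{-w}\le\alpha$. If it misses none, the learner of Section C.4 accepts and samples from $\pi_b$. Its expected risk is therefore at most $4\alpha$.

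For the lower bound, draw a uniform $I\in[n]^{wn}$. Then $S_I(b)=((I_l,b_{I_l}))_l$ is an i.i.d. sample. Let $M_b$ be the joint law of $(I,m)$ with $m\sim M(S_I(b))$, and decode $F(m,S_I(b))$ as above.

For an edge $bb'$, the samples $S_I(b)$ and $S_I(b')$ differ in $j(I)$ positions, where $\mathbb Ej(I)=w$. Join them by neighbors $S_0,\dots,S_{j(I)}$. Define $\Lambda_{bb'}$ by keeping the law of $I$ and, given $I$, using the measure $\bigwedge_lM(S_l)$.

Consecutive checkpoint laws are within $C_{\epsilon',\delta'}\le1/(2w)$ in total variation. The mass of $\Lambda_{bb'}$ is therefore at least $1-\mathbb Ej(I)/(2w)=1/2$.

Given $I$, this measure lies below every $M(S_l)$. The triangle inequality then gives

$$\int\mathcal W_1\big(F(m,S_0),F(m,S_{j(I)})\big)\,d\Lambda_{bb'}\le\mathbb Ej(I)\cdot\frac{\tau_*}w=\tau_*.$$

If the expected population risk were always below $c_0$, then (10) and (11) would again contradict Lemma C.1. □
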